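# ADMISSIBLE DIVISORS IN LENGTH BIASED DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Richardson, Kazempour, and Bhattacharyya (1991) estimate a density of fibre lengths from a length biased sample by dividing each kernel by the argument $x$. Jones (1991) divides by the observation instead, and his estimator has become the standard one. The question treated here is what the divisor should be. Every fixed, smooth, positive function of the argument and the observation is allowed, provided it equals their common value when they coincide. The kernel is fixed, nonnegative and compactly supported, and estimators are compared by the leading terms of their mean integrated square errors.

It is shown that a divisor is admissible in this class, for smooth densities with compact support in $(0,\infty)$, exactly when an associated differential equation has no nonzero solution that is square integrable near zero or near infinity. Any other divisor is beaten at every such density by an admissible one, obtained in at most four explicit steps. Both known divisors are inadmissible. Two explicit nonnegative estimators, one integrating to one and the other admissible, have strictly smaller asymptotic error than that of Jones for every density with a finite mean, a square integrable second derivative, and $f(0)=f'(0)=0$. On all of $R^d$, the ordinary kernel estimator is admissible in the corresponding class exactly when $d\le3$, and among the mass preserving members of that class exactly when $d\le4$.

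KEYWORDS: Length biased density, kernel estimator, asymptotic admissibility, complete class, Hardy's inequality, Stein phenomenon.

## 1. INTRODUCTION

Suppose that fibre length has density $f$ and finite mean $\mu$, and that independent observations $X_1,\ldots,X_n$ are drawn from the length biased density $g(x)=xf(x)/\mu$. Following Cox (1969), $\mu$ is estimated by the harmonic mean $\phi_n=n/\sum_1^nX_i^{-1}$. Write $K_h(t)=K(t/h)/h$ and consider the estimators

$$\frac{\phi_n}{n}\sum_1^n\frac{K_h(x-X_i)}{M(x,X_i)},\qquad M(x,x)=x.\tag{1.1}$$

The divisor $M(x,y)=x$ is due to Bhattacharyya, Franklin, and Richardson (1988). Richardson, Kazempour, and Bhattacharyya (1991, Corollary 3.1) found that it gives a smaller squared bias than ordinary kernel smoothing at some points and a larger one at others. Jones (1991) took $M(x,y)=y$ and obtained better asymptotic mean integrated square error (MISE) properties. Borrajo, González-Manteiga, and Martínez-Miranda (2017) review later work and develop the error expansion and bandwidth selection for his estimator.

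Since the divisor affects the bias, one may ask whether some third choice improves on that of Jones for every $f$, and which choices cannot be improved. These questions are answered here for densities vanishing smoothly at the origin. For example, multiplying the $i$th kernel in Jones' estimator by

$$1+\frac{3(x-X_i)}{4(X_i+3h)}\tag{1.2}$$

leaves a probability density with the same asymptotic integrated variance. It strictly lowers the asymptotic integrated square bias for every $f$ in the class $\mathcal F$ of section 2. The reduction is one half for the gamma density of shape four, which was used in the simulations of Richardson et al. Theorem 3.1 determines all admissible divisors. Theorem 4.1 shows that without a boundary such improvements exist exactly in dimensions four and higher.

The closest construction is that of Hjort and Glad (1995), who multiply the $i$th kernel by $f_0(x)/f_0(X_i)$ and gain when $f$ is near the start $f_0$. The improvements below need no such guess. Cline (1988) characterized admissibility among convolution kernels by their Fourier transforms, whereas here the kernel is fixed and the estimators are not convolutions. Our results are analogous to those of James and Stein (1961) and Brown (1971) for a normal mean. All comparisons are asymptotic, with $f$ fixed. Signed kernels and data dependent corrections, such as that of Jones, Linton, and Nielsen (1995), can attain faster rates for smoother densities and are outside the class considered.

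## 2. MEAN INTEGRATED SQUARE ERROR

It is convenient to work with $\rho(x,y)=y/M(x,y)$. A *multiplier* is a positive, infinitely differentiable function $\rho$ on $(0,\infty)^2$ with $\rho(x,x)=1$. It is *scale free* if $\rho(x,y)=r(y/x)$. Put $\rho_h(x,y)=\rho(x+3h,y+3h)$ and define

$$\hat f_n(x)=\frac{\phi_n}{n}\sum_1^nX_i^{-1}\rho_h(x,X_i)K_h(x-X_i),\qquad x>-h,\tag{2.1}$$

with $\hat f_n(x)=0$ otherwise. This is (1.1), except that the multiplier is shifted by $3h$ to avoid a pole at the origin. Jones' estimator is the case $\rho=1$.

NOTATION

The norm of $L^2(R)$ is $\|\cdot\|$, and $H^2$ is the Sobolev space of functions having square integrable derivatives of orders $0,1,2$. Let $\mathcal F$ be the class of densities in $H^2(R)$ which vanish on $(-\infty,0]$ and have a finite mean. Let $\mathcal D\subset\mathcal F$ consist of the infinitely differentiable densities with compact support in $(0,\infty)$. Write $\kappa=\int t^2K(t)\,dt$ and $\nu=\int f(x)x^{-1}dx$. The *bias operator* of $\rho$ is

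$$Lf=f''+bf'+cf,\qquad b(x)=2\rho_y(x,x),\quad c(x)=\rho_{yy}(x,x).\tag{2.2}$$

Every smooth pair $b,c$ occurs, as is seen by taking
$$\log\rho(x,y)=\tfrac12b(x)(y-x)+\tfrac12\{c(x)-b^2(x)/4\}(y-x)^2.$$

Each $f\in\mathcal F$ has $f(0)=f'(0)=0$, so that $\nu$ is finite. Hardy's inequalities (Hardy, Littlewood, and Pólya, 1952, Theorem 330) give

$$\|f'/x\|\le2\|f''\|,\qquad\|f/x^2\|\le\tfrac43\|f''\|.\tag{2.3}$$

*Assumptions*

A: $K$ is a bounded symmetric density vanishing outside $[-1,1]$.

B: $h=h_n\to0$ and $nh\to\infty$.

C: $f\in\mathcal F$, and there is a constant $C$ such that, for all small $h$, $|\partial_y^j\rho_h(x,y)|\le Cy^{-j}$, $j=0,1,2$, whenever $y>0$ is in the support of $f$ and $|x-y|\le h$.

REMARK 2.1. Condition C holds for every multiplier when $f\in\mathcal D$, and for every $f\in\mathcal F$ when the multiplier is scale free. This is verified in the Appendix.

THEOREM 2.1. Under conditions A–C,

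$$E\|\hat f_n-f\|^2=\frac{\kappa^2h^4}{4}\|Lf\|^2+\frac{\mu\nu\|K\|^2}{nh}+o\Big(h^4+\frac1{nh}\Big).\tag{2.4}$$

*Proof.* First consider $\bar f_n=(\mu/\phi_n)\hat f_n$, which is an average of independent terms. Put $u_x(y)=\rho_h(x,y)f(y)$, taken to be zero for $y\le0$. Then $E\bar f_n(x)=\int K(t)u_x(x-ht)\,dt$ and $u_x(x)=f(x)$. Taylor's formula gives

$$h^{-2}\{E\bar f_n(x)-f(x)\}=\int_{-1}^1\int_0^1t^2K(t)(1-s)\,u_x''(x-hts)\,ds\,dt.$$

For fixed $s,t$, the function $y\mapsto u''_{y+hts}(y)$ tends to $Lf(y)$ almost everywhere. By condition C it is dominated by $C(|f''|+2|f'|/y+f/y^2)$, which is square integrable by (2.3). It therefore converges in $L^2$, and so does its translate $x\mapsto u_x''(x-hts)$, with norms bounded uniformly in $s,t,h$. Minkowski's inequality and dominated convergence in $s,t$ yield

$$h^{-2}(E\bar f_n-f)\to\tfrac12\kappa Lf\quad\text{in }L^2.\tag{2.5}$$

Again by dominated convergence,

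$$nh\int\operatorname{var}\bar f_n=\mu\int\frac{f(y)}y\int\rho_h^2(y+ht,y)K^2(t)\,dt\,dy-h\|E\bar f_n\|^2\to\mu\nu\|K\|^2.$$

Hence (2.4) holds for $\bar f_n$.

Now $\bar f_n-\hat f_n=U_n\hat f_n$, where $U_n=\mu/\phi_n-1$ is an average of independent, identically distributed variables with mean zero and variance $\mu\nu-1$. The sequence $nU_n^2$ is uniformly integrable, since it converges in law and its mean equals that of the limit. The estimator $\hat f_n$ is a convex combination of the functions $\rho_h(\cdot,X_i)K_h(\cdot-X_i)$, so $h\|\hat f_n\|^2\le C^2\|K\|^2$. Also $h\|\hat f_n\|^2\to0$ in probability, because $\|\bar f_n\|$ and $\phi_n$ are bounded in probability. Thus

$$nh\,E\|\bar f_n-\hat f_n\|^2=E\big[nU_n^2\cdot h\|\hat f_n\|^2\big]\to0,$$

and (2.4) follows from the triangle inequality. □

The same proof permits omission of the shift when $f\in\mathcal D$. It also applies to an unweighted sample, with the factors $\phi_n/X_i$ deleted and $\mu\nu$ replaced by one. All comparisons below therefore hold for unweighted samples of positive variables as well.

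If $Lf\ne0$, the minimum over $h$ of the two leading terms of (2.4) is

$$\tfrac54\big[\kappa^2\|Lf\|^2(\mu\nu\|K\|^2/n)^4\big]^{1/5}.\tag{2.6}$$

Multipliers are thus ordered by $\|Lf\|$, whether they share a window width or each uses its own optimal one.

## 3. ADMISSIBILITY

Say that $\tilde L$ *dominates* $L$ if $\|\tilde Lf\|\le\|Lf\|$ for all $f\in\mathcal D$, with strict inequality for some $f$. It *strictly dominates* $L$ if the inequality is strict for every $f\in\mathcal D$. An operator, or its multiplier, is *admissible* if no operator of the form (2.2) dominates it. These definitions make sense with any open interval $J=(a_-,a_+)$ in place of $(0,\infty)$, and the next theorem is proved in that generality.

The adjoint equation of $L$ is

$$L^*z=z''-(bz)'+cz=0.\tag{3.1}$$

Let $N_-(L)$ and $N_+(L)$ be the spaces of its solutions which are square integrable near $a_-$ and near $a_+$, respectively. Put $m(L)=\dim N_-(L)+\dim N_+(L)$, so that $m(L)\le4$. For a solution $z$, define $B_zf=zf'+(bz-z')f$. Differentiation gives Lagrange's identity

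$$(B_zf)'=zLf.\tag{3.2}$$

THEOREM 3.1. Let $L$ be an operator of the form (2.2) with smooth coefficients on $J$.

(i) Suppose that $0\ne z\in N_-(L)$, and put $Z(x)=\int_{a_-}^xz^2$. Then
$$\tilde Lf=Lf-\frac z{2Z}B_zf\tag{3.3}$$
strictly dominates $L$, and $m(\tilde L)<m(L)$. The reflected construction applies at $a_+$.

(ii) $L$ is admissible if and only if $m(L)=0$.

(iii) Every inadmissible operator is strictly dominated by an admissible one, obtained by at most four applications of (i).

*Proof.* (i) The zeros of $z$ are isolated, so $Z>0$ and $\tilde L$ has smooth coefficients. Let $f\in\mathcal D$. By (3.2) and integration by parts,

$$\int\frac{zB_zf}{Z}\,Lf=\int\frac{\{(B_zf)^2\}'}{2Z}=\frac12\int\frac{z^2(B_zf)^2}{Z^2}.$$

Consequently

$$\|\tilde Lf\|^2=\|Lf\|^2-\tfrac14\|zB_zf/Z\|^2.\tag{3.4}$$

If the last term vanished, then $B_zf=0$, and hence $Lf=0$ by (3.2). This is impossible for a nonzero function of compact support, so the domination is strict.

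To compare $m(\tilde L)$ with $m(L)$, let $\tilde L^*w=0$ and let $H$ be any primitive of $zw/(2Z)$. For every smooth $f$ of compact support,

$$0=\int w\tilde Lf=\int wLf-\int H'B_zf=\int(w+zH)Lf.$$

Thus $\zeta=w+zH$ solves (3.1). Moreover,

$$(ZH^2)'=z^2H^2+zHw=zH\zeta.\tag{3.5}$$

Since $zHw\ge-(z^2H^2+w^2)/2$, integration gives, for $s<t$,

$$\int_s^tz^2H^2\le2Z(t)H^2(t)+\int_s^tw^2.\tag{3.6}$$

Note also from (3.5) that if $\zeta=0$, then $ZH^2$ is a constant $\gamma$, and $w^2=\gamma Z'/Z$.

Suppose that $w\in N_-(\tilde L)$. Letting $s\to a_-$ in (3.6) shows that $\zeta\in N_-(L)$. The class of $\zeta$ modulo multiples of $z$ does not depend on the choice of $H$ and is linear in $w$. If this class is zero, $H$ can be chosen so that $\zeta=0$. As $Z'/Z$ is not integrable near $a_-$, it follows that $\gamma=0$ and $w=0$. Hence $\dim N_-(\tilde L)\le\dim N_-(L)-1$.

Suppose next that $w\in N_+(\tilde L)$, and choose $H(x)=-\int_x^{a_+}zw/(2Z)$. Since $\int_x^{a_+}z^2/Z^2\le1/Z(x)$, the Cauchy–Schwarz inequality shows that this integral exists and that

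$$Z(x)H^2(x)\le\tfrac14\int_x^{a_+}w^2\to0\quad\text{as }x\to a_+.$$

By (3.6), $\zeta\in N_+(L)$. If $\zeta=0$, the last display forces $\gamma=0$, and so $w=0$. Hence $\dim N_+(\tilde L)\le\dim N_+(L)$, which proves (i).

(ii) Necessity follows from (i). Suppose that $m(L)=0$ and that $\|\tilde Lf\|\le\|Lf\|$ on $\mathcal D$. By Lemma A of the Appendix, the inequality extends to all compactly supported $f\in H^2(J)$, whatever their sign. We show that $\tilde L=L$.

Let $\mathbf z=(z_1,z_2)^T$ be a basis of solutions of (3.1), and put $\mathbf Bf=(B_{z_1}f,B_{z_2}f)^T$. The Wronskian of $z_1,z_2$ never vanishes, so $\mathbf Bf(x)=0$ implies $f(x)=f'(x)=0$. Fix a solution $y$ of $Ly=0$ and an interval $[s,t]\subset J$. By (3.2), $\mathbf v=\mathbf By$ is constant.

For $\tau>t$, let $G_\tau=\int_t^\tau\mathbf z\mathbf z^T$. Since $N_+(L)=\{0\}$, the quantity $1/(e^TG_\tau e)$ decreases to zero as $\tau\to a_+$ for each unit vector $e$. The convergence is uniform by Dini's theorem, and therefore $G_\tau^{-1}\to0$.

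Set $f=y$ on $[s,t]$. Continue $f$ to $[t,\tau]$, with matching value and derivative at $t$, as the solution of

$$Lf=-\mathbf z^TG_\tau^{-1}\mathbf v.$$

Then (3.2) gives $\mathbf Bf(\tau)=\mathbf v-G_\tau G_\tau^{-1}\mathbf v=0$. Thus $f(\tau)=f'(\tau)=0$, and $f$ may be continued by zero. Furthermore,

$$\int_t^\tau(Lf)^2=\mathbf v^TG_\tau^{-1}\mathbf v\to0.$$

The same construction applies to the left of $s$. It produces compactly supported functions $f\in H^2(J)$, equal to $y$ on $[s,t]$, with $\|Lf\|$ arbitrarily small. Since
$$\int_s^t(\tilde Ly)^2\le\|\tilde Lf\|^2\le\|Lf\|^2,$$
it follows that $\tilde Ly=0$ on $[s,t]$, and hence on $J$. The operator $\tilde L-L$ has order at most one and annihilates two functions with nonvanishing Wronskian. It is therefore zero.

(iii) Apply (i) until $m=0$, and then use (ii). □

Identity (3.4) is a weighted form of the fact that the identity minus Hardy's averaging operator is an isometry; see Brown, Halmos, and Shields (1965). The continuation used in (ii) is the minimum energy control of Kalman, Ho, and Narendra (1963).

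One way to obtain a multiplier is to smooth $wf$ and then divide by $w$. The choices $w(x)=x$ and $w(x)=1$ give the two known divisors, and $w=1/f_0$ gives a fixed Hjort–Glad start.

COROLLARY 3.1. Let $w$ be smooth and positive on $(0,\infty)$. The multiplier $w(y)/w(x)$ is admissible if and only if
$$\int_0^1x^2w^2(x)\,dx=\infty\quad\text{and}\quad\int_1^\infty w^2(x)\,dx=\infty.$$
No power $w(x)=x^a$ is admissible. In particular, both known divisors are inadmissible.

*Proof.* Here $Lf=(wf)''/w$, and the solutions of (3.1) are spanned by $w$ and $xw$. For a power, the two conditions require $a\le-3/2$ and $a\ge-1/2$. □

Starting from Jones' operator, apply (3.3) first with $z=x$ and then with $z=1$. The results are $L_2$ and $L_3$ below. Each listed operator comes from the scale free multiplier $r_j(y/x)$ shown beside it.

$$\begin{aligned}
L_0f&=f''+2f'/x,&r_0(t)&=t,\\
L_1f&=f'',&r_1(t)&=1,\\
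L_2f&=f''-\frac{3f'}{2x}+\frac{3f}{2x^2},&r_2(t)&=\tfrac14+\tfrac34t^{-1},\\
L_3f&=f''-\frac{2f'}x+\frac{9f}{4x^2},\qquad&r_3(t)&=\tfrac12(t^{-1/2}+t^{-3/2}).
\end{aligned}$$

Here $r_0$ corresponds to division by $x$, $r_1$ to Jones' estimator, and $r_2$ to (1.2).

Call $L$ *mass preserving* if $\int Lf=0$ for all $f\in\mathcal D$, that is, if $c=b'$. By (2.5), this is necessary for all the kernels $\rho_h(\cdot,y)K_h(\cdot-y)$ to integrate to one.

THEOREM 3.2. Let $J=(0,\infty)$.

(i) For every $f\in\mathcal F$, $\|L_3f\|<\|L_2f\|<\|L_1f\|<\|L_0f\|$.

(ii) A scale free multiplier is admissible, among all multipliers, if and only if $r'(1)=-1$ and $r''(1)\ge9/4$. In particular, $r_3$ is admissible.

(iii) Under condition A, the estimator based on $r_2$ is a probability density on $R$. No mass preserving operator dominates $L_2$.

*Proof.* We use the logarithmic substitution familiar from Rellich's inequality. Write $f(x)=x^{3/2}u(\log x)$, so that $u\in H^2(R)$ by (2.3). For a scale free multiplier,

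$$Lf=x^{-1/2}(u''+pu'+qu),\qquad p=2+2r'(1),\quad q=\tfrac34+3r'(1)+r''(1).$$

Integration by parts gives $\|Lf\|^2=\|u''\|^2+(p^2-2q)\|u'\|^2+q^2\|u\|^2$. Hence

$$\begin{aligned}
\|L_0f\|^2&=\|u''\|^2+\tfrac{17}2\|u'\|^2+\tfrac{225}{16}\|u\|^2,\\
\|L_1f\|^2&=\|u''\|^2+\tfrac52\|u'\|^2+\tfrac9{16}\|u\|^2,\\
\|L_2f\|^2&=\|u''\|^2+\tfrac14\|u'\|^2,\\
\|L_3f\|^2&=\|u''\|^2.
\end{aligned}\tag{3.7}$$

Since $\|u'\|>0$, this proves (i). The last inequality in (i) recovers the comparison made by Jones (1991).

For (ii), put $v(t)=e^{t/2}z(e^t)$. Then $z^2dx=v^2dt$, and (3.1) becomes $v''-pv'+qv=0$. This equation has no nonzero solution square integrable near either end of $R$ exactly when both characteristic roots have real part zero. That means $p=0$ and $q\ge0$, and Theorem 3.1 gives (ii).

The first assertion of (iii) follows from (1.2) and the symmetry of $K$. Suppose that $\tilde L$ is mass preserving and $\|\tilde Lf\|\le\|L_2f\|$ on $\mathcal D$. Write its coefficient as $\tilde b(x)=\{\eta(\log x)-3/2\}/x$, so that $\eta=0$ gives $L_2$. The function $\tilde P$ of Lemma A is

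$$\tilde P=3\tilde b'-\tilde b^2=(3\eta'-\eta^2+9/4)/x^2.$$

That lemma gives $3\eta'\ge\eta^2$ on $R$. If $\eta(t_0)>0$, then to the right of $t_0$ the function $1/\eta$ stays positive and has derivative at most $-1/3$, which is impossible. The case $\eta(t_0)<0$ is excluded in the same way to the left of $t_0$. Thus $\eta=0$ and $\tilde L=L_2$. □

REMARK 3.1. Some condition at the origin is essential. Suppose that $\int_0^\infty(Lf)^2\le\int_0^\infty(f'')^2$ for all smooth densities on $[0,\infty)$ with bounded support, with $f(0)$ and $f'(0)$ unrestricted. Then $Lf=f''$. The proof is in the Appendix.

## 4. SEVERAL DIMENSIONS

When $J=R$, no nonzero linear function is square integrable near either end, so the ordinary kernel estimator is admissible by Theorem 3.1. In one dimension the improvement is thus due to the boundary. In high enough dimension no boundary is needed.

Let $f$ be a density on $R^d$. Let the sample have density $\omega f/\mu$, where $\omega>0$ is known and both $\mu=\int\omega f$ and $\nu=\int f/\omega$ are finite. Unweighted sampling is the case $\omega=1$; see Ahmad (1995) for weighted samples. Let $K_h$ now be the product kernel formed from $K$, let $\rho$ be a multiplier on $R^d\times R^d$, and put

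$$\hat f_n(x)=\sum_1^n\omega(X_i)^{-1}\rho(x,X_i)K_h(x-X_i)\Big/\sum_1^n\omega(X_i)^{-1}.$$

The bias operator is $Lf=\Delta f+b\cdot\nabla f+cf$, where $b=2\nabla_y\rho$ and $c=\Delta_y\rho$ are evaluated at $y=x$. It is mass preserving when $c=\operatorname{div}b$. Admissibility is defined through the smooth densities of compact support.

Under condition A, if $h\to0$ and $nh^d\to\infty$, then

$$E\|\hat f_n-f\|^2=\frac{\kappa^2h^4}4\|Lf\|^2+\frac{\mu\nu\|K\|^{2d}}{nh^d}+o\Big(h^4+\frac1{nh^d}\Big).$$

This holds for every multiplier when $f$ is smooth with compact support. It holds for every density $f\in H^2(R^d)$ when $\rho$ and its first two $y$-derivatives are bounded on $|x-y|\le1$, as they are for (4.1) and (4.2) below. The proof is that of Theorem 2.1, with $h^d$ in the variance terms, the Hessian form $t^T(D^2u_x)t$ in place of $t^2u_x''$, and a multiple of $|D^2f|+|\nabla f|+f$ as dominating function.

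THEOREM 4.1. (i) The ordinary multiplier $\rho=1$ is admissible on $R^d$ if and only if $d\le3$. For $d\ge4$, the multiplier

$$\rho(x,y)=1+\tanh\frac{x\cdot(x-y)}{1+|x|^2}\tag{4.1}$$

has $\|Lf\|<\|\Delta f\|$ for every density $f\in H^2(R^d)$.

(ii) The ordinary multiplier is dominated by a mass preserving one if and only if $d\ge5$. In that case

$$\rho(x,y)=1+\tanh\frac{y\cdot(y-x)}{2(1+|y|^2)}\tag{4.2}$$

makes $\hat f_n$ a probability density and has $\|Lf\|<\|\Delta f\|$ for every density $f\in H^2(R^d)$.

*Proof.* Put $\sigma=1+|x|^2$, and let $P,V$ be as in Lemma A. For (4.1), $b=-2x/\sigma$ and $c=0$. Hence $V=0$ and

$$P=\Big(\frac{2(d-4)}\sigma+\frac4{\sigma^2}\Big)I+\frac{4xx^T}{\sigma^2},$$

which is positive definite for $d\ge4$.

For (4.2), $b=x/\sigma$ and $c=\operatorname{div}b=(d-2)/\sigma+2/\sigma^2$. Hence

$$P=\Big(\frac d\sigma+\frac2{\sigma^2}\Big)I-\frac{5xx^T}{\sigma^2}\ge\Big(\frac{d-5}\sigma+\frac7{\sigma^2}\Big)I,$$

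$$V=b\cdot\nabla c-\Delta c=\frac{2(d-2)(d-5)}{\sigma^2}+\frac{18d-76}{\sigma^3}+\frac{56}{\sigma^4}.$$

Both are positive for $d\ge5$. In each case all coefficients are bounded, so (A.1) extends to $H^2(R^d)$ by approximation and gives the strict inequalities. For fixed $y$, the hyperbolic tangent in (4.2) is odd in $x-y$, so each modified kernel integrates to one.

Conversely, let $d\le4$ and suppose that $\|Lf\|\le\|\Delta f\|$ for all smooth densities of compact support, and hence for their positive multiples. Take a smooth $\chi\ge0$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $k\ge3$ put $f_k(x)=\chi(\log|x|/\log k)$, with $f_k(0)=1$. Then $|\Delta f_k|\le C/(|x|^2\log k)$ on $k\le|x|\le k^2$, and $\Delta f_k=0$ elsewhere. Therefore

$$\int_{|x|<k}c^2\le\|Lf_k\|^2\le\|\Delta f_k\|^2\le\frac{C'}{(\log k)^2}\int_k^{k^2}t^{d-5}dt\to0.$$

Thus $c=0$. By Lemma A, $P$ is nonnegative definite, and so

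$$0\le\operatorname{tr}P=(2-d)\operatorname{div}b-|b|^2.\tag{4.3}$$

If $L$ is mass preserving, then $\operatorname{div}b=c=0$, and (4.3) gives $b=0$. This completes (ii). The same inequality gives $b=0$ when $d=2$, and $d=1$ is covered by Theorem 3.1.

It remains to treat $d=3$. Let $\beta(t)$ be the average of $-e\cdot b(te)$ over unit vectors $e$. On the sphere $x=te$, the average of $e^T(Db)e$ is $-\beta'$. By the divergence theorem, the average of $\operatorname{div}b$ is $-\beta'-2\beta/t$. Nonnegative definiteness gives

$$\begin{aligned}
0&\le\operatorname{tr}P-e^TPe=-2e^T(Db)e-|b|^2+(e\cdot b)^2,\\
0&\le e^TPe=2e^T(Db)e-\operatorname{div}b-(e\cdot b)^2.
\end{aligned}$$

Averaging yields $\beta'\ge0$ and $2\beta/t\ge\beta'+\beta^2$. Hence $\beta$ is nondecreasing from $\beta(0)=0$ and satisfies $\beta(t)\le2/t$, which forces $\beta=0$. Averaging (4.3) over each sphere now gives $b=0$. □

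## 5. GAMMA DENSITIES

The size of the improvement can be calculated exactly for $f(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, which lies in $\mathcal F$ when $\alpha>5/2$. Of the two cases simulated by Richardson et al., $\alpha=4$ is covered and $\alpha=2$ is not.

Put $k=2\alpha-5$ and $\xi=e^t$. The function $u(t)$ in (3.7) is proportional to $\xi^{k/2}e^{-\xi}$, so that
$$u'=(k/2-\xi)u,\qquad u''=\{(k/2-\xi)^2-\xi\}u.$$
The measure $u^2dt$ is proportional to $\xi^{k-1}e^{-2\xi}d\xi$. Its moments give $\|u'\|^2/\|u\|^2=k/4$ and $\|u''\|^2/\|u\|^2=(3k^2+2k)/16$. The values of $\|L_jf\|^2$ for $j=0,1,2,3$ are therefore in the proportion

$$(3k^2+36k+225):(3k^2+12k+9):(3k^2+3k):(3k^2+2k).$$

By (2.6), the sample size needed for a given optimal asymptotic MISE is proportional to the fourth root of $\|Lf\|^2$. Table 1 lists both comparisons.

**Table 1.** Asymptotic integrated square bias relative to Jones' estimator, and the sample size that his estimator needs relative to that based on $r_3$.

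| $\alpha$ | $r_0$ | $r_1$ (Jones) | $r_2$ | $r_3$ | Sample size ratio |
|---|---|---|---|---|---|
| 3 | 11.000 | 1 | .250 | .208 | 1.480 |
| 4 | 5.000 | 1 | .500 | .458 | 1.215 |
| 6 | 2.600 | 1 | .700 | .671 | 1.105 |
| 10 | 1.667 | 1 | .833 | .816 | 1.052 |

The entry for $r_2$ equals $(2\alpha-5)/(2\alpha-2)$, which tends to zero as $\alpha\downarrow5/2$. The asymptotic efficiency of either new estimator relative to that of Jones thus exceeds one throughout $\mathcal F$ and is unbounded over $\mathcal F$. In the gamma family the gain is greatest when the lengths are most dispersed relative to their mean. The entries are limits, and no ordering at a fixed sample size is claimed.

## APPENDIX: PROOF OF REMARKS 2.1, 3.1 AND LEMMA A

*Proof of Remark 2.1.* If $f\in\mathcal D$, the relevant arguments of $\rho$ lie in a fixed compact subset of $(0,\infty)^2$ for small $h$, and condition C follows. Now let $\rho$ be scale free, $y>0$ and $|x-y|\le h$. Then $x+3h\ge y+2h$, so $t=(y+3h)/(x+3h)$ lies in $[1/2,3/2]$. Hence
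$$|\partial_y^j\rho_h(x,y)|=|r^{(j)}(t)|(x+3h)^{-j}\le Cy^{-j}.\qquad\square$$

LEMMA A. Let $L=\Delta+b\cdot\nabla+c$ have smooth coefficients on an open set $\Omega\subset R^d$, and let $Db$ be the Jacobian matrix of $b$. Put

$$P=Db+(Db)^T+(2c-\operatorname{div}b)I-bb^T,\qquad V=\operatorname{div}(cb)-\Delta c-c^2.$$

For every real $f\in H^2$ with compact support in $\Omega$,

$$\|\Delta f\|^2-\|Lf\|^2=\int(\nabla f^TP\nabla f+Vf^2).\tag{A.1}$$

Let $\tilde L$ be a second such operator, with corresponding $\tilde P,\tilde V$. Suppose that $\|\tilde Lf\|\le\|Lf\|$ for all smooth densities with compact support in $\Omega$. Then this inequality holds for all real $f\in H^2$ with compact support in $\Omega$, and $\tilde P-P$ is nonnegative definite at every point.

*Proof.* By mollification it suffices to prove (A.1) for smooth $f$. Expand $(Lf)^2$ and use the integrations by parts

$$\begin{aligned}
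2\int\Delta f\,(b\cdot\nabla f)&=\int(\operatorname{div}b)|\nabla f|^2-2\int\nabla f^T(Db)\nabla f,\\
2\int cf\Delta f&=\int(\Delta c)f^2-2\int c|\nabla f|^2,\\
2\int cf\,(b\cdot\nabla f)&=-\int\operatorname{div}(cb)f^2.
\end{aligned}$$

This gives (A.1). It follows that $\|Lf\|^2-\|\tilde Lf\|^2$ equals

$$Q(f)=\int\{\nabla f^T(\tilde P-P)\nabla f+(\tilde V-V)f^2\}.$$

The form $Q$ involves only first derivatives, and is continuous in the $H^1$ norm on functions supported in a fixed compact set. Mollifications of $|f|$ are nonnegative multiples of smooth densities and converge to $|f|$ in $H^1$. Hence $Q(|f|)\ge0$. Almost everywhere, $\nabla|f|=(\operatorname{sgn}f)\nabla f$, and $\nabla f=0$ on $\{f=0\}$. Thus $Q(f)=Q(|f|)\ge0$.

Finally, fix a vector $e$ and a smooth $\psi$ of compact support. Add the inequalities $Q\ge0$ for $\psi(x)\cos(ke\cdot x)$ and $\psi(x)\sin(ke\cdot x)$, divide by $k^2$, and let $k\to\infty$. This gives $\int\psi^2e^T(\tilde P-P)e\ge0$, and the last assertion follows by continuity. □

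*Proof of Remark 3.1.* Let $\chi$ be as in the proof of Theorem 4.1, and put $f_k(x)=x^j\chi(x/k)$ on $[0,\infty)$, with $j=0$ or $1$. Then

$$\int_0^k(Lx^j)^2\le\int_0^\infty(f_k'')^2=O(k^{2j-3})\to0.$$

Hence $L$ annihilates $1$ and $x$, and so $b=c=0$. □
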